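# Matching bounds for the local Rademacher averages of Besov balls under an arbitrary marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loustau (2009) bounded the local Rademacher average of a Besov ball when the inputs have a compactly supported density, bounded above and below. We determine this average up to constants for every input distribution on $\mathbb R^d$. The result concerns balls of radius $R$ in $\mathcal B_{spp}(\mathbb R^d)$, with $1<p\le2$ and $s-d/p$ positive and not an integer, localized at any level $r\ge R^2/n$. Although these spaces are not Hilbertian for $p<2$, the first term of the formula depends only on the eigenvalues of one Sobolev kernel. A second term accounts for sparsely sampled regions. For $p=1$, a spectral formula holds for $r\ge R^2\log n/n$, up to an additive error of order $R\log n/n$. For $1<p<2$, examples show that neither the equality of the two lower indices nor the non-integrality condition can be dropped. Under Loustau's margin assumption, we deduce an oracle inequality for penalized hinge loss classification with an arbitrary marginal.

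## 1. Introduction

### 1.1. Classification framework

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ in $\mathbb R^d\times\{-1,1\}$. Write $\mu$ for the law of $X$, $\|\cdot\|_a$ for the norm of $L^a(\mu)$, $\eta(x)=\mathbb P(Y=1|X=x)$, and $f^*$ for the Bayes rule. The excess misclassification risk of $\operatorname{sign}f$ is denoted by $\mathcal E(f)$. It is at most the excess risk $\mathcal E_l(f)$ for the hinge loss $l(y,t)=(1-yt)_+$ (see [2]).

Given a normed space of functions, consider a minimizer $\hat f_n$ of
$$\frac1n\sum_{i=1}^n l(Y_i,f(X_i))+\alpha_n\|f\|.\tag{1}$$
In the approach of [1, 4], the weight $\alpha_n$ is calibrated with the local Rademacher average
$$\mathrm{Rad}_n(R,r)=\mathbb E\sup_{\|f\|\le R,\ \|f\|_2^2\le r}\Big|\frac1n\sum_{i=1}^n\epsilon_if(X_i)\Big|,\tag{2}$$
where the $\epsilon_i$ are independent random signs. Our subject is the exact order of (2).

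### 1.2. Kernel regularization

Suppose that $\|\cdot\|$ is the norm of a reproducing kernel Hilbert space with bounded kernel. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the integral operator on $L^2(\mu)$. Mendelson [12] proved that
$$\mathrm{Rad}_n(R,r)\le C\Big(\frac1n\sum_j\min(r,R^2\lambda_j)\Big)^{1/2},\tag{3}$$
and that the inequality can be reversed if $r\ge R^2/n$ and $\lambda_1\ge1/n$. No regularity of $\mu$ is needed.

### 1.3. Besov regularization

Loustau [11] studied (1) with the norm of $\mathcal B_{spq}(\mathbb R^d)$, for $1\le p\le2$ and $s>d/p$. When $\mu$ has a density bounded above and below on a compact support, his Theorem 1 gives
$$\mathrm{Rad}_n(R,r)\le C\sqrt{\frac rn}\Big(\frac{R^2}r\Big)^{d/(4u)},\qquad u=s+d\Big(\frac12-\frac1p\Big).\tag{4}$$
We ask how far (4) can be improved, and what replaces it for a general marginal.

Take $q=p$, assume that $s-d/p$ is not an integer, and let $(\lambda_j)$ be the spectrum of a kernel of the Sobolev space of order $u$. For $1<p\le2$ and $r\ge R^2/n$, we show that (2) behaves as if the Besov ball were an $\ell_p$-ellipsoid with semi-axes $R\sqrt{\lambda_j}$, apart from one explicit additional term. The constants do not depend on $\mu$. Bound (4) is the value for the larger $\ell_2$-ellipsoid with the same axes.

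This does not follow from abstract considerations. Wavelets can be far from orthogonal in $L^2(\mu)$, and an $\ell_p$ ball is not invariant under rotations. Indeed, for $1<p<2$ the statement is false at every positive integer value of $s-d/p$.

Earlier improvements of (4) go through metric entropy. On a bounded domain, the estimates of Birman and Solomyak [3] and chaining allow $u$ to be replaced by $s$ at the statistically relevant radii, so we do not claim that exponent as new. Schölpple, Liu and Steinwart [18] revisit the rates of [11] using entropy numbers. Nickl [14] uses weighted entropy bounds on $\mathbb R^d$. For general compactly supported measures, Kesseböhmer, Niemann and Wiegmann [8, 9] study the exponents of the widths of Sobolev embeddings through dyadic partitions. Sharp Gaussian averages of localized $\ell_p$ balls in orthogonal coordinates appear in [7], and Kloft and Blanchard [10] treat $\ell_p$ sums of uncorrelated kernel classes. We know of no published two-sided estimate of (2) for $p<2$ that holds uniformly over marginals.

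Section 2 states the main bounds. Section 3 gives the oracle inequality, examples and counterexamples. Section 4 concludes, and Section 5 contains the proofs.

## 2. Wavelet framework

### 2.1. Besov spaces and the associated kernel

Put $\nu=s-d/p>0$, so that $u=\nu+d/2$. We write $p',q'$ for conjugate exponents and $|x|$ for the maximum norm on $\mathbb R^d$.

Fix a compactly supported orthonormal wavelet basis of regularity greater than $s+1$. Let $\Omega_j$ index its elements at level $j\ge0$, with the scaling functions included in $\Omega_0$. Normalize them in the form $e_\omega(x)=2^{-j\nu}\psi(2^jx-k)$. For $f=\sum b_\omega e_\omega$, the Besov norm is, up to equivalence [19],
$$\|f\|=\|f\|_{spq}=\Big(\sum_{j\ge0}\Big(\sum_{\omega\in\Omega_j}|b_\omega|^p\Big)^{q/p}\Big)^{1/q}.$$
For $q=p$ this is $\|b\|_{\ell_p}$. Since $\sum_\omega|e_\omega|$ is bounded, $\sup|f|\le C\|f\|$.

The norm $\|f\|_H=\|b\|_{\ell_2}$ defines the Sobolev space $H$ of order $u$. Its kernel is $K(x,y)=\sum e_\omega(x)e_\omega(y)$, whose eigenvalues on $L^2(\mu)$ are
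$$\lambda_j=\max_{V\subset H,\ \dim V=j}\ \min_{f\in V\setminus\{0\}}\frac{\|f\|_2^2}{\|f\|_H^2}.\tag{5}$$
We have $\lambda_1>0$ and $\sum\lambda_j\le C$, hence $\lambda_j\le C/j$. By (5), replacing $K$ with the Matérn kernel of smoothness $\nu$ changes the eigenvalues by bounded factors.

Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $d,s,p,q$ and the basis.

### 2.2. Local complexity of Besov balls

For $1<p\le2$, define
$$\Psi_p(R,r)=\inf_{k\ge0}\Big\{\sqrt{kr}+R\Big(\sum_{j>k}\lambda_j^{p'/2}\Big)^{1/p'}\Big\},$$
where $k$ is an integer. The local spacing of a sample of size $n$ is described by
$$\rho_n(x)=\sup\big\{\rho\in[0,1]:\ \mu\{y:|y-x|<\rho\}\le1/n\big\}.$$

**Theorem 1.** *Let $1<p=q\le2$, and suppose that $\nu>0$ is not an integer.*

*(a) For every probability measure $\mu$ on $\mathbb R^d$, every $n\ge1$, $R>0$ and $r\ge R^2/n$,*
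$$\mathrm{Rad}_n(R,r)\asymp\frac{\Psi_p(R,r)}{\sqrt n}+\frac R{n^{1/p}}\Big(\int\rho_n^{\nu p'}d\mu\Big)^{1/p'}.\tag{6}$$

*(b) Let $\mu$ be the empirical measure of arbitrary points $x_1,\dots,x_n$, so that the $\lambda_j$ are the eigenvalues of the matrix $(K(x_i,x_l)/n)$, followed by zeros. For all $R,r>0$,*
$$\mathbb E\sup_{\|f\|\le R,\ \|f\|_2^2\le r}\Big|\frac1n\sum_{i=1}^n\epsilon_if(x_i)\Big|\asymp\frac{\Psi_p(R,r)}{\sqrt n}.$$

At $p=1$, logarithms enter. Put
$$\Psi_1(R,r)=\sup_{1\le k\le j}\sqrt{\log(ej/k)}\ \min\big(\sqrt{kr},\,R\sqrt{\lambda_j}\big).$$

**Theorem 2.** *Let $p=q=1$, and suppose that $\nu>0$ is not an integer. For every $\mu$, every $n\ge2$, $R>0$ and $r\ge R^2\log n/n$,*
$$c\,\frac{\Psi_1(R,r)}{\sqrt n}-C\,\frac{R\log n}n\le\mathrm{Rad}_n(R,r)\le C\,\frac{\Psi_1(R,r)}{\sqrt n}+C\,\frac{R\log n}n.$$

**Remark 1.** Since $\Psi_2^2\asymp\sum\min(r,R^2\lambda_j)$, Theorem 1 extends Mendelson's formula for Sobolev kernels. By part (b), one Gram matrix gives the empirical complexity of all the spaces $\mathcal B_{spp}$, $1<p\le2$, that share the same non-integer $\nu$.

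**Remark 2.** For $p<2$, the second term of (6) is needed. Let $\mu$ be uniform on $M\ge n$ points that are far apart. Then $\Psi_p\le CRM^{1/p'-1/2}$, which tends to zero as $M\to\infty$, while the second term equals $Rn^{-1/p}$.

## 3. Statistical performances

### 3.1. Oracle inequality

We keep the margin assumption of [11]:
$$|\eta-1/2|\ge\eta_0>0,\qquad\min(\eta,1-\eta)\ge\eta_1>0.\tag{7}$$
Put $\eta_*=\min(2\eta_0,\eta_1)$.

**Proposition 1.** *Assume (7), and let $n\ge2$. Let $\gamma_n\ge\log n/n$ satisfy $\mathrm{Rad}_n(1,\gamma_n)\le\gamma_n$. If $\alpha_n\ge C\gamma_n/\eta_*$, a minimizer of (1) over $\mathcal B_{spq}(\mathbb R^d)$ satisfies*
$$\mathbb E\,\mathcal E(\hat f_n)\le2\inf_f\big(\mathcal E_l(f)+\alpha_n\|f\|\big)+\frac1n.$$

This is a standard kind of consequence of a fixed point condition. Under their hypotheses, Theorems 1 and 2 identify the smallest admissible $\gamma_n$, up to constants, for each marginal.

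### 3.2. Explicit rates

**Corollary 1.** *Let $1\le p=q\le2$, and suppose that $\nu>0$ is not an integer.*

*(a) For every $\mu$, one may take $\gamma_n=Cn^{-2/(2+p)}$.*

*(b) Suppose that $\lambda_j\asymp j^{-\beta}$ with $\beta>1$, and put $\kappa=\beta+2/p-1$. For large $n$ and $R^2\log n/n\le r\le R^2$,*
$$\mathrm{Rad}_n(R,r)\asymp\sqrt{\frac rn}\Big(\frac{R^2}r\Big)^{1/(2\kappa)},$$
*and the smallest admissible $\gamma_n$ has order $n^{-\kappa/(\kappa+1)}$. Here constants may depend on $\mu$.*

*(c) The hypothesis of (b) holds in the following cases.*

| Marginal | Exponent $\beta$ |
|---|---|
| Bounded density with bounded support | $2u/d$ |
| Density of order $(1+\lvert x\rvert)^{-a}$, with $d<a<2u$ | $a/d$ |
| Law on $[0,1]$ with independent Bernoulli$(w)$ binary digits, $0<w<1$ | The root of $w^{1/\beta}+(1-w)^{1/\beta}=4^{\nu/\beta}$ |

The first row contains the setting of [11] and gives $\kappa=2s/d$. In the range of (b), the bound (4) therefore exceeds the true value by exactly the order $(R^2/r)^{d/(4u)-d/(4s)}$. The lower bound on the density plays no role.

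### 3.3. Optimality of the assumptions

**Proposition 2.** *Let $1<p\le2$. In each case below, (6) cannot hold with constants independent of $\mu$, even among finitely supported measures and for arbitrarily large $n$.*

*(a) If $\nu$ is not an integer and $1\le q<p$, the lower bound fails.*

*(b) If $\nu$ is not an integer and $q>p$, the upper bound fails.*

*(c) If $\nu$ is a positive integer and $q=p<2$, the lower bound fails.*

## 4. Conclusion

The discussion in [11] asks for a kernel attached to a Besov space. For the purpose of measuring local complexity, the Sobolev kernel of order $u$ plays this role when $q=p$ and $s-d/p$ is not an integer. Proposition 2 shows that the excluded cases it covers require a different formula, which we do not provide. Our lower bounds concern the average (2) and its fixed point. We do not claim that the resulting classification rates are minimax.

## 5. Proofs

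By homogeneity we take $R=1$. Write
$$G(f)=n^{-1/2}\sum_i\epsilon_if(X_i),\qquad\mathcal F=\{f:\|f\|\le1,\ \|f\|_2^2\le r\},\qquad\Phi=\sup_{\mathcal F}|G|,$$
so that $\mathbb E\Phi=\sqrt n\,\mathrm{Rad}_n(1,r)$. We abbreviate $\Psi_p(1,r)$ to $\Psi_p$, and denote the empirical measure by $P_n$. We use Rosenthal's inequality in the following form [16]: for $a\ge2$, with $C$ absolute,
$$(\mathbb E|G(v)|^a)^{1/a}\le C\big(\sqrt a\,\|v\|_2+a\,n^{1/a-1/2}\|v\|_a\big).\tag{8}$$

### 5.1. Reduction to a diagonal problem

The idea of counting eigenvalues by cubes goes back to Birman and Solomyak [3] and to Fefferman and Phong (see [6]). We need a version that also keeps track of the wavelet coordinates.

Let $\mathcal D$ be the set of half-open dyadic cubes $Q$ of side $\ell_Q\le1$. With $x_Q$ the centre, put
$$Q^*=\{x:|x-x_Q|<\ell_Q\},\qquad\sigma_Q^2=\ell_Q^{2\nu}\mu(Q).$$
Then $\sum_{\mathcal D}\sigma_Q^2<\infty$. A family of cubes is *separated* if the sets $Q^*$ are disjoint.

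Fix a smooth $\varphi$ with values in $[0,1]$, equal to $1$ on $\{|x|\le3/4\}$ and supported in $\{|x|<1\}$. Put $g_Q(x)=\ell_Q^\nu\varphi((x-x_Q)/\ell_Q)$, so that $\|g_Q\|_2\ge\sigma_Q$. The atomic decomposition theorem [19] gives
$$\Big\|\sum a_Qg_Q\Big\|_{spq}\le C\Big(\sum_j\Big(\sum_{\ell_Q=2^{-j}}|a_Q|^p\Big)^{q/p}\Big)^{1/q}.\tag{9}$$
It holds with any fixed smooth compactly supported function in place of $\varphi$. Taking $p=q=2$ with the same $\nu$, it also applies to $H$.

**Lemma 1.** *There is $C_0\ge1$ such that, in any separated family, the $j$-th largest value of $\sigma_Q^2$ is at most $C_0\lambda_j$.*

*Proof.* The $j$ corresponding functions $g_Q$ have disjoint supports. Apply (5) to their span and use (9). ∎

**Lemma 2.** *Suppose that $\nu$ is not an integer, and let $\tau>0$. There are a separated family $\mathcal H$, a family $\mathcal W\subset\mathcal D$ of disjoint cubes, a space $W$ of bounded functions, functions $v_\omega\in e_\omega+W$ and numbers $t_\omega\ge0$ with the following properties.*

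1. *On $\mathcal H$ we have $\sigma_Q^2>C_0\tau$. Moreover $\dim W\le C\#\mathcal H\le C\#\{j:\lambda_j>\tau\}$.*
2. *On $\mathcal W$ we have $\sigma_Q^2\le C_0\tau$. Call $Q,Q'\in\mathcal W$ neighbours if $Q^*$ meets $Q'^*$. Neighbours have comparable sides, each cube has at most $C$ neighbours, and these cover $Q^*$. The family $\mathcal W$ is a union of $C$ separated families.*
3. *For every bounded sequence $b$,*
$$\sum_\omega|v_\omega|\le C\sum_{Q\in\mathcal W}\ell_Q^\nu1_Q,\qquad\Big\|\sum b_\omega v_\omega\Big\|_2^2\le\sum b_\omega^2t_\omega.$$
4. *With parentheses denoting decreasing rearrangements of $(t_\omega)$ and $(\sigma_Q)_{Q\in\mathcal W}$, for every $i$,*
$$\sum_{l\le i}t_{(l)}\le C\sum_{l\le i}\sigma_{(l)}^2\le C'\sum_{l\le i}\min(\lambda_l,\tau).$$

*Proof.* **The cubes.** Finitely many cubes satisfy $\sigma_Q^2>C_0\tau$. Go through them by increasing side, and keep a cube whenever the kept family remains separated. This defines $\mathcal H$, and Lemma 1 bounds its size. Let $S$ be the set of its centres. Every cube with $\sigma_Q^2>C_0\tau$ has $\operatorname{dist}(x_Q,S)<2\ell_Q$.

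Let $\mathcal W$ consist of the maximal cubes of $\mathcal D$ with $\operatorname{dist}(x_Q,S)>5\ell_Q$. These Whitney cubes partition $\mathbb R^d\setminus S$ and satisfy $\sigma_Q^2\le C_0\tau$. If $Q\in\mathcal W$ and $\ell_Q<1$, maximality gives a point $y_Q\in S$ with $|x_Q-y_Q|\le11\ell_Q$.

For neighbours with $\ell_{Q'}<\ell_Q$, we get $5\ell_Q<\ell_Q+12\ell_{Q'}$, so $\ell_Q<3\ell_{Q'}$. The neighbour graph therefore has bounded degree and can be coloured with $C$ colours. Since $Q^*$ misses $S$, it is covered by neighbours of $Q$. This proves property 2.

**The remainders.** Put $m=\lceil\nu\rceil-1$ and $\theta=\min(\nu-m,m+1-\nu)>0$. For $y\in S$, let $A_y$ be the union of $\{y\}$ and the cubes with $y_Q=y$. Let $W_0$ consist of the functions that are polynomials of degree at most $m$ on each $A_y$ and vanish elsewhere. Its dimension is at most $C\#S$.

Obtain $v_\omega$ from $e_\omega$ by subtracting, on each $A_y$, its Taylor polynomial of degree $m$ at $y$. Then $v_\omega=0$ on $S$. Let $U_\omega$ be the support of $e_\omega$. For $\omega\in\Omega_j$ and $x\in Q\in\mathcal W$ with $\ell_Q=2^{-i}$, we claim that
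$$|v_\omega(x)|\le C\ell_Q^\nu a_\omega(x),\qquad a_\omega(x)=2^{-\theta|i-j|}\,1\{x\in U_\omega\text{ or }y_Q\in U_\omega\}.\tag{10}$$
When $i=0$, the condition on $y_Q$ is omitted and the claim is immediate. Otherwise,
$$|v_\omega(x)|\le\begin{cases}C2^{-j\nu}2^{(j-i)(m+1)}&\text{if }j\le i,\\ C2^{-j\nu}2^{(j-i)m}&\text{if }j>i.\end{cases}\tag{11}$$
The first line is Taylor's formula. The second bounds $e_\omega$ and its Taylor polynomial separately. This proves (10).

Since $\sum_\omega a_\omega\le C$, the first part of property 3 follows. The Cauchy–Schwarz inequality gives the second, with
$$t_\omega=C\sum_{Q\in\mathcal W}A_{\omega Q}\sigma_Q^2,\qquad A_{\omega Q}=\frac1{\mu(Q)}\int_Qa_\omega\,d\mu,$$
where $A_{\omega Q}=0$ if $\mu(Q)=0$. The column sums $\sum_\omega A_{\omega Q}$ are at most $C$.

**The row sums.** Fix $\omega\in\Omega_j$. For a cube of level $i$, we have $A_{\omega Q}\le2^{-\theta|i-j|}$, and this entry vanishes unless $\operatorname{dist}(x_Q,U_\omega)\le11\ell_Q$. At each level $i\le j$, at most $C$ cubes contribute.

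For the finer levels, choose nested sets $S_0\subset S_1\subset\dots\subset S$, where $S_i$ is maximal among subsets with mutual distances at least $2^{-i}$. Let $i(y)$ be the first index with $y\in S_i$. Let $U_\omega^+$ be the $23\cdot2^{-j}$-neighbourhood of $U_\omega$.

A contributing cube of level $i>j$ has its centre within $12\cdot2^{-i}$ of a point of $S_i\cap U_\omega^+$. Since $\#(S_j\cap U_\omega^+)\le C$, the number of these cubes is at most
$$C\#(S_i\cap U_\omega^+)\le C+C\#\{y\in S\cap U_\omega^+:\ j<i(y)\le i\}.$$
Summing over $i$ gives
$$\sum_QA_{\omega Q}\le C(1+\xi_\omega),\qquad\xi_\omega=\sum_{y\in S\cap U_\omega^+,\ i(y)>j}2^{-\theta(i(y)-j)}.$$
A point belongs to at most $C$ sets $U_\omega^+$ at each level, so $\sum_\omega\xi_\omega\le C\#S$. Thus at most $C\#S$ indices have $\xi_\omega>1$.

For these indices, adjoin $e_\omega$ to $W_0$, and reset $v_\omega$, $t_\omega$ and the corresponding row of $A$ to zero. The resulting space $W$ satisfies property 1, and property 3 is preserved.

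All row and column sums are now bounded. A sum of $i$ numbers $t_\omega$ therefore has the form $\sum c_Q\sigma_Q^2$, with $0\le c_Q\le C$ and $\sum c_Q\le Ci$. This gives the first inequality of property 4. The second follows from property 2 and Lemma 1. ∎

A finite-dimensional space of functions is closed under pointwise limits. Hence $\sum b_\omega(e_\omega-v_\omega)\in W$ for bounded $b$.

For $1<p\le2$, put
$$N(\tau)=\sum_j\min(1,\lambda_j/\tau)^{p'/2},\qquad w_Q=\min(1,\sigma_Q^2/\tau)^{p'/2}.$$
Property 4 is a weak majorization, and $x\mapsto x^{p'/2}$ is convex and increasing. Therefore
$$\sum_\omega t_\omega^{p'/2}\le C\sum_{Q\in\mathcal W}\sigma_Q^{p'}\le C'\tau^{p'/2}N(\tau).\tag{12}$$

**Lemma 3.** *Suppose that $\nu$ is not an integer.*

*(a) If $\lambda_j>0$, some separated family of at least $cj$ cubes satisfies $\sigma_Q^2\ge c\lambda_j$.*

*(b) For $1<p\le2$ and $\tau>0$, some finite separated family satisfies $\sum w_Q\asymp N(\tau)$.*

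*Proof.* Require that $\sum b_\omega(e_\omega-v_\omega)=0$, and that $b_\omega=0$ at the $i-1$ largest values of $t_\omega$. These are at most $\dim W+i-1$ linear conditions. Property 3 and (5) give
$$\lambda_{\dim W+i}\le t_{(i)}\le C\tau.$$
Taking $\tau=\lambda_j/(2C)$ forces $\dim W\ge j$, so $\mathcal H$ proves (a).

For general $\tau$, the same inequality and (12) give $N(\tau)\le C\sum_{\mathcal H\cup\mathcal W}w_Q$. This family is a union of boundedly many separated families, so one of them has a finite subfamily with $\sum w_Q\ge cN(\tau)$. Lemma 1 gives the reverse bound. ∎

### 5.2. Proof of Theorem 1

The function $N$ is positive, continuous and nonincreasing, and $1-2/p\le0$. We can thus choose $\tau$ with $\tau N(\tau)^{1-2/p}=r$. Write $N=N(\tau)$. Then
$$\Psi_p\asymp\sqrt{rN}=\sqrt\tau\,N^{1/p'}.\tag{13}$$
For the upper bound in (13), take $k=\#\{j:\lambda_j>\tau\}$. For the lower bound, note that every $k$ satisfies either $k\ge N/2$ or $\sum_{j>k}\lambda_j^{p'/2}\ge\tau^{p'/2}N/2$.

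Put $\Delta=n^{-1/2}(n\int\rho_n^{\nu p'}d\mu)^{1/p'}$. Part (a) states that $\mathbb E\Phi\asymp\Psi_p+\Delta$.

#### 5.2.1. Upper bound

Apply Lemma 2. Let $h_1,\dots,h_k$ be an orthonormal basis of $W$ in $L^2(\mu)$, so that $k\le CN$. Let $\Pi$ be the orthogonal projection onto $W$. The set $E=\{\sum h_l^2>n\}$ has mass at most $k/n$. Outside a null set independent of $f$,
$$f=1_Ef+1_{E^c}\Pi f+\sum b_\omega z_\omega,\qquad z_\omega=1_{E^c}(v_\omega-\Pi v_\omega).$$

Since $\|b\|_{\ell_2}\le1$ and $r\ge1/n$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sup_{\mathcal F}|G(1_Ef)|\le\Big(\sum_\omega\|1_Ee_\omega\|_2^2\Big)^{1/2}\le C\sqrt{k/n}\le C\sqrt{kr}.$$
Expanding $\Pi f$ in the basis $(h_l)$ gives in the same way $\mathbb E\sup_{\mathcal F}|G(1_{E^c}\Pi f)|\le\sqrt{kr}$.

By Hölder's inequality, the last term contributes at most $(\sum_\omega\mathbb E|G(z_\omega)|^{p'})^{1/p'}$. We have $\|z_\omega\|_2^2\le t_\omega$, and $|\Pi v_\omega|^2\le nt_\omega$ on $E^c$. Hence
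$$\|z_\omega\|_{p'}^{p'}\le C\|v_\omega\|_{p'}^{p'}+Cn^{p'/2-1}t_\omega^{p'/2}.$$
Inequality (8) and property 3 yield
$$\sum_\omega\mathbb E|G(z_\omega)|^{p'}\le C\sum_\omega t_\omega^{p'/2}+Cn^{1-p'/2}\sum_{Q\in\mathcal W}\ell_Q^{\nu p'}\mu(Q).$$

Split the last sum in two. If $\mu(Q^*)\le1/n$, then $\rho_n\ge\ell_Q/2$ on $Q$, so these cubes contribute at most $C\Delta^{p'}$. For the others, $n^{1-p'/2}\mu(Q)\le\mu(Q^*)^{p'/2}$. By property 2, they contribute at most $C\sum_{\mathcal W}\sigma_Q^{p'}$. Now (12) and (13) give $\mathbb E\Phi\le C(\Psi_p+\Delta)$.

#### 5.2.2. Lower bound by $\Delta$

If $\sup|v|^2\le n\|v\|_2^2$, then $\mathbb EG(v)^4\le4\|v\|_2^4$. Hölder's inequality then gives
$$\mathbb E|G(v)|\ge\|v\|_2/2.\tag{14}$$

We first show that $\mathbb E\Phi\ge cn^{-1/2}$. If some unit cube has $\|g_Q\|_2^2\ge1/n$, apply (14) to $cg_Q/(\sqrt n\|g_Q\|_2)\in\mathcal F$. Otherwise $cg_Q\in\mathcal F$ for every unit cube. Jensen's inequality in $\epsilon_2,\dots,\epsilon_n$ then gives $\mathbb E\Phi\ge n^{-1/2}\mathbb E\sup_{\mathcal F}|f(X_1)|\ge cn^{-1/2}$.

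Now let $\mathcal V=\{Q\in\mathcal D:\mu(Q^*)\le1/n\}$. Since $\sum_{\mathcal D}g_Q\le C$,
$$\Big\|\sum_{\mathcal V}a_Qg_Q\Big\|_2^2\le C\sum_{\mathcal V}a_Q^2\mu(Q^*)\le\frac Cn\|a\|_{\ell_p}^2.$$
Together with (9), this shows that these functions lie in $\mathcal F$ when $\|a\|_{\ell_p}\le c$. Thus $\Phi\ge c\|(G(g_Q))_{Q\in\mathcal V}\|_{\ell_{p'}}$.

Condition on the inputs. The inequalities of Jensen and Khinchin, and $p'\ge2$, give
$$\mathbb E_\epsilon\Phi\ge c\Big(\sum_{\mathcal V}(P_ng_Q^2)^{p'/2}\Big)^{1/p'}\ge cn^{-1/2}Z^{1/p'},$$
where $Z=\sum_iF(X_i)$ and $F=\sum_{\mathcal V}g_Q^{p'}\le C$.

If $\rho_n(x)>0$, the dyadic cube containing $x$ with side in $(\rho_n(x)/4,\rho_n(x)/2]$ belongs to $\mathcal V$. Hence $F\ge c\rho_n^{\nu p'}$, and $\Delta\le Cn^{-1/2}(\mathbb EZ)^{1/p'}$.

If $\mathbb EZ\ge1$, then $\mathbb EZ^2\le C(\mathbb EZ)^2$, and the Paley–Zygmund inequality gives $\mathbb E\Phi\ge c\Delta$. If $\mathbb EZ<1$, the same conclusion follows from $\mathbb E\Phi\ge cn^{-1/2}$.

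#### 5.2.3. Lower bound by $\Psi_p$

Take the family of Lemma 3(b), omitting cubes of zero mass. Call a cube *sampled* if $\|g_Q\|_2^2\ge\ell_Q^{2\nu}/n$.

If $Q$ is not sampled, then $\mu\{|x-x_Q|\le3\ell_Q/4\}<1/n$. Thus $\rho_n\ge\ell_Q/4$ on $Q$, and
$$\tau^{p'/2}w_Q\le\sigma_Q^{p'}\le Cn^{1-p'/2}\int_Q\rho_n^{\nu p'}d\mu.$$
If such cubes carry at least half of $\sum w_Q$, then (13) gives $\Psi_p\le C\Delta$, and Section 5.2.2 applies.

Otherwise, sum over the sampled cubes and put
$$f=c\sqrt{\frac rN}\sum_Q\operatorname{sign}(G(g_Q))\,w_Q\frac{g_Q}{\|g_Q\|_2}.$$
The supports are disjoint and $w_Q^2\le w_Q$, so $\|f\|_2^2\le Cc^2r$. Also $(w_Q/\sigma_Q)^p\le w_Q\tau^{-p/2}$, so (9) gives
$$\|f\|\le Cc\sqrt{r/(N\tau)}\,N^{1/p}=Cc.$$
For small $c$, therefore, $f\in\mathcal F$. Inequality (14) applies to each sampled cube and gives $\mathbb E\Phi\ge\mathbb EG(f)\ge c'\sqrt{rN}$. This proves (a).

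For (b), Khinchin's inequality gives $\mathbb E|G(v)|\asymp(\mathbb E|G(v)|^{p'})^{1/p'}\asymp\|v\|_2$ for every $v$. In Section 5.2.1, take $E=\emptyset$ and bound the last term by $C(\sum t_\omega^{p'/2})^{1/p'}$. In Section 5.2.3, use all cubes of the family. Neither argument then needs $r\ge1/n$. ∎

### 5.3. Proof of Theorem 2

#### 5.3.1. Upper bound

Put $\tau=\Psi_1^2$, $k=\lfloor\tau/r\rfloor+1$ and $L_i=\log(e\max(1,i/k))$. Since $kr>\tau$, the definition of $\Psi_1$ gives $\lambda_j\le\tau/L_j$ for $j\ge k$.

Every $f\in\mathcal F$ satisfies $\|f\|_2^2\le2\tau/k$. If $\tau\ge r$, this follows from $kr\le2\tau$. If $\tau<r$, then $k=1$ and $\|f\|_2^2\le\lambda_1\le\tau$.

Apply Lemma 2, so that $\dim W\le Ck$. Indices with $t_\omega=0$ have $v_\omega=0$ almost everywhere and can be ignored in sums of the $v_\omega$. Relabel the others so that $t_1\ge t_2\ge\dots$. Since $L_i\le L_l(1+\log(i/l))$ for $l\le i$, property 4 gives
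$$t_i\le\frac Ci\sum_{l\le i}\frac\tau{L_l}\le\frac{C\tau}{L_i},\qquad\sum_it_i\le C.$$

For $f\in\mathcal F$, let $I=\{i:|b_i|>L_i/k\}$ and $g=\sum_{i\notin I}b_iv_i$. Then $\sum_{i\in I}L_i\le k$ and $\|g\|_2^2\le C\tau/k$. Since $\sum_ie^{-2L_i}\le k$, the number of possible sets $I$ is at most
$$e^{2k}\prod_i(1+e^{-2L_i})\le e^{3k}.$$
Consequently $h=f-g$ lies in one of at most $e^{3k}$ fixed spaces of dimension at most $Ck$, and $\|h\|_2^2\le C\tau/k$.

**The term $h$.** We use Rudelson's inequality in its dimension-free form [17, 15]. For i.i.d. vectors in a Hilbert space with $\|Z_i\|\le M$ and $\|\mathbb EZ_1\otimes Z_1\|\le1$, it states that
$$\mathbb E\Big\|\frac1n\sum Z_i\otimes Z_i\Big\|\le C\Big(1+\frac{M^2\log n}n\Big).$$
Write $h(x)=\langle\zeta,z(x)\rangle$, where $z(x)=((e_\omega(x)),(v_i(x)))$ is bounded in $\ell_2$ and $\|\zeta\|_{\ell_2}^2\le2$. Put $\Sigma=\mathbb Ez(X)\otimes z(X)$ and $\delta=\tau/k+\log n/n$. Then $\|(\Sigma+\delta)^{1/2}\zeta\|_{\ell_2}^2\le C\delta$. Applying the inequality to $Z_i=(\Sigma+\delta)^{-1/2}z(X_i)$ gives $\mathbb E\sup_hP_nh^2\le C\delta$.

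Given the inputs, take a $1/2$-net of the $L^2(P_n)$ unit sphere of each of the spaces above. There are at most $e^{Ck}$ net points in total. The sub-Gaussian maximal inequality yields
$$\mathbb E\sup_h|G(h)|\le C\sqrt{k\delta}\le C\sqrt{\tau+\log n/n}.$$
The last step uses $k\le\tau/r+1$ and $r\ge\log n/n$.

**The term $g$.** Put $T=C(\sqrt\tau+\log n/\sqrt n)$ with $C$ large. For $i\le n$ and $x\ge1$, Bernstein's inequality gives $\mathbb P(|G(v_i)|>xT)\le2e^{-2xL_i}$. Hence $\mathbb E(|G(v_i)|-T)_+\le Te^{-2L_i}/L_i$. Moreover,
$$|G(g)|\le T+\sum_{i\le n}\frac{L_i}k\big(|G(v_i)|-T\big)_++\sup_{i>n}|G(v_i)|.$$
The middle term has expectation at most $T$.

Bound the last term by the $\ell_a$ norm with $a=2+\log n$, and apply (8). We have $t_i\le C/n$ for $i>n$, $\sum t_i\le C$ and $\sum|v_i|\le C$. Its expectation is therefore at most $C\log n/\sqrt n$. This proves the upper bound.

#### 5.3.2. Lower bound

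Fix $k\le j$ and put $A=\sqrt{\log(ej/k)}\min(\sqrt{kr},\sqrt{\lambda_j})$. It suffices to prove $\mathbb E\Phi\ge cA$ when $A\ge C_1\log n/\sqrt n$, with $C_1$ large. Since $\lambda_j\le C/j$, this condition implies $j\le n^2$, and then $n\lambda_j\ge cC_1^2\log n$.

Lemma 3(a) provides $J$ functions $h_Q=g_Q/\|g_Q\|_2$ with disjoint supports, where $cj\le J\le j$ and $\sup h_Q^2\le C/\lambda_j$. The lower tail inequality for sums of nonnegative variables gives
$$\mathbb P(P_nh_Q^2<1/2)\le\exp(-cn\lambda_j)\le n^{-3}.$$
With probability at least $1/2$, all these functions thus have $P_nh_Q^2\ge1/2$. Condition on such inputs. The $G(h_Q)$ are then independent Rademacher sums. Their coefficient vectors have $\ell_2$ norm at least $1/\sqrt2$ and entries at most $C/\sqrt{\log(ej)}$.

The theorem of Montgomery-Smith [13] implies that
$$\mathbb P\Big(\sum a_i\epsilon_i\ge cy\|a\|_{\ell_2}\Big)\ge ce^{-Cy^2}\qquad\text{whenever }0<y\le\|a\|_{\ell_2}/\|a\|_{\ell_\infty}.$$
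Take $y$ to be a small multiple of $\sqrt{\log(eM)}$. It follows that the maximum of any $M\le J$ of the $|G(h_Q)|$ has conditional expectation at least $c\sqrt{\log(eM)}$.

Form $k'=\min(k,J)$ disjoint groups of $M=\lfloor J/k'\rfloor$ functions. Then $k'\ge ck$ and $\log(eM)\ge c\log(ej/k)$. In each group, select the function maximizing $|G(h_Q)|$, with the corresponding sign. Multiply the sum of these functions by $c\min(\sqrt{r/k'},\sqrt{\lambda_j}/k')$. By (9), the result belongs to $\mathcal F$, and it gives $\mathbb E\Phi\ge cA$. ∎

### 5.4. Proof of Proposition 1

We use a convexity argument familiar from van de Geer's work [20]. The conditional hinge risk has slopes $-\eta$, $1-2\eta$ and $1-\eta$. Hence (7) gives $\mathcal E_l(f)\ge\eta_*\|f-f^*\|_1$.

Fix $f_0$, and put $A=\mathcal E_l(f_0)+\alpha_n\|f_0\|>0$ and $[g]=\max(\|g\|,\|g\|_2/\sqrt{\gamma_n})$. With $P$ the law of $(X,Y)$, let
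$$Z_T=\sup_{[g]\le T}\big|(P-P_n)(l(f_0+g)-l(f_0))\big|.$$
Symmetrization and contraction give $\mathbb EZ_T\le4T\gamma_n$. The functions in the supremum are bounded by $CT$ and have variance at most $T^2\gamma_n$. By Bousquet's inequality [5], $Z_T\le C_1T\gamma_n$ with probability at least $1-e^{-n\gamma_n}\ge1-1/n$. Choose $T=A/(C_1\gamma_n)$ and work on this event.

Suppose that $[\hat f_n-f_0]>T$. By convexity, there is $g$ with $[g]=T$ such that (1) is no larger at $f_0+g$ than at $f_0$. Then $\mathcal E_l(f_0+g)+\alpha_n\|f_0+g\|\le2A$, so
$$\eta_*\|g\|_1+\alpha_n\|g\|\le3A.$$
Thus $\|g\|\le3A/\alpha_n$ and $\|g\|_2^2\le C\|g\|\|g\|_1\le CA^2/(\alpha_n\eta_*)$. If $\alpha_n\eta_*/\gamma_n$ exceeds a sufficiently large constant, these bounds give $[g]<T$, a contradiction.

Therefore $[\hat f_n-f_0]\le T$, and $\mathcal E(\hat f_n)\le\mathcal E_l(\hat f_n)\le A+Z_T\le2A$. Outside the event, $\mathcal E(\hat f_n)\le1$. Taking expectations and the infimum over $f_0$ finishes the proof. ∎

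### 5.5. Proof of Corollary 1

(a) Let $p>1$. Since $\sum\lambda_j\le C$, the tail in $\Psi_p$ is at most $C(k+1)^{1/2-1/p}$. Hence $\Psi_p\le Cr^{(2-p)/4}$. For $p=1$, the same bound follows from $\min(kr,\lambda_j)\le C\sqrt{rk/j}$. Apply Theorems 1 and 2, using $\rho_n\le1$.

(b) For $p>1$, optimization at $k\asymp r^{-1/\kappa}$ gives $\Psi_p\asymp r^{1/2-1/(2\kappa)}$. For $p=1$, take $k=j\asymp r^{-1/\kappa}$ for the lower bound, and use $\min(kr,\lambda_j)\le C(rk/j)^{\beta/(\beta+1)}$ for the upper bound. The additive error in Theorem 2 is negligible for large $n$.

It remains to bound $\Delta$ when $p>1$. Apply Theorem 1 with $p=2$, the same $\nu$ and $r=1/n$. Comparison with (3) gives
$$\int\rho_n^{\nu p'}d\mu\le\int\rho_n^{2\nu}d\mu\le C\sum_j\min(\lambda_j,1/n)\le Cn^{1/\beta-1}.$$
Since $\beta p'\ge2\kappa$, we obtain $\Delta\le Cn^{-1/2+1/(\beta p')}\le C\Psi_p$.

(c) By Lemmas 1 and 3(a), it suffices to check two facts for small $\tau$. At most $C\tau^{-1/\beta}$ cubes have $\sigma_Q^2>\tau$, and some separated family of $c\tau^{-1/\beta}$ cubes has $\sigma_Q^2\ge c\tau$.

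In the first case, at most $C2^{jd}$ cubes of level $j$ have positive mass, and each has mass at most $C2^{-jd}$. At least $c2^{jd}$ therefore have mass at least $c2^{-jd}$, and a fixed fraction of these form a separated family.

In the second case, at most $C2^{jd}(4^{-ju}/\tau)^{d/a}$ cubes of level $j$ have $\sigma_Q^2>\tau$. These bounds sum to $C\tau^{-d/a}$, and unit cubes provide the separated family.

In the third case, $\sigma_Q^{2/\beta}$ is additive under dyadic subdivision. The maximal dyadic subintervals of $[0,1)$ with $\sigma_Q^2\le\tau$ have $\sigma_Q^2\asymp\tau$, so their number has order $\tau^{-1/\beta}$. The intervals with $\sigma_Q^2>\tau$ are their ancestors, and are fewer. The second quarters of the maximal intervals form the required separated family. ∎

### 5.6. Proof of Proposition 2

All three cases use the same measure. For $1\le l\le M$, give mass $\varepsilon4^{l\nu}$ to the point $y_l=(2^{-l},0,\dots,0)$. Choose $\varepsilon>0$ so that these masses sum to less than one, and put the remaining mass at $0$.

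For fixed $M$ and large $n$, we have $\rho_n=0$ almost everywhere. The finite-dimensional central limit theorem gives
$$\sqrt n\,\mathrm{Rad}_n(1,r)\longrightarrow\Gamma_q(r)=\mathbb E\sup_{\|f\|_{spq}\le1,\ \|f\|_2^2\le r}|\mathbb G(f)|,$$
where $\mathbb G$ is the isonormal Gaussian process on $L^2(\mu)$. We compare $\Gamma_q(r)$ with $\Psi_p$ as $M\to\infty$.

Let $v_\omega$ be $e_\omega$ minus its Taylor polynomial at $0$ of degree $m=\lceil\nu\rceil-1$. Estimate (11) holds at $y_l$ with $i=l$, also when $\nu$ is an integer. For each $l$, at most $C$ indices per level have $v_\omega(y_l)\ne0$. Hence
$$\sum_{\omega\in\Omega_j}\|v_\omega\|_2^2\le C\varepsilon D_M\,4^{-(\nu-m)(j-M)_+},$$
where $D_M=M$ if $\nu$ is an integer, and $D_M=1$ otherwise.

Let $\Pi$ be the projection onto the polynomials of degree at most $m$ in $L^2(\mu)$. Write $f=\Pi f+\sum b_\omega(1-\Pi)v_\omega$. Use the Cauchy–Schwarz inequality within levels, Hölder's inequality across levels, and the equivalence of Gaussian moments. For $1<q\le2$, this gives
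$$\Gamma_q(r)\le C\sqrt r+C\sqrt{\varepsilon D_M}\,M^{1/q'}.\tag{15}$$

Let $Q_l$ be the dyadic cube of side $2^{-l-3}$ containing $y_l$. These cubes are separated, have distinct levels, and satisfy $\|g_{Q_l}\|_2^2=\sigma_{Q_l}^2=64^{-\nu}\varepsilon$.

(a) The ball increases with $q$, so we may assume $1<q<p$. Take $r=\varepsilon$. Lemma 1 gives $\lambda_M\ge c\varepsilon$, hence $\Psi_p\ge c\sqrt\varepsilon M^{1/p'}$. By (15), $\Gamma_q(r)\le C\sqrt\varepsilon M^{1/q'}$, which is of smaller order.

(b) Take $r=\varepsilon M^{2/p'}$. Theorem 1 and (15) give $\Psi_p\le C\Gamma_p(r)\le C\sqrt\varepsilon M^{1/p'}$. By (9), all the functions
$$c\min(M^{-1/q},M^{1/p'-1/2})\sum_l\pm g_{Q_l}$$
are admissible for $\Gamma_q(r)$. Therefore $\Gamma_q(r)\ge c\sqrt\varepsilon\min(M^{1/q'},M^{1/p'+1/2})$, which is of larger order.

(c) Take $r=\varepsilon M^{1+2/p'}$, so that $\Gamma_p(r)\le C\sqrt r$ by (15). Consider
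$$h(x)=x_1^\nu\sum_{i=0}^{M-1}a_i\varphi(2^ix).$$
Since $\nu$ is an integer, $x_1^\nu\varphi(x)$ is smooth, and (9) gives $\|h\|_H\le C\|a\|_{\ell_2}$. On the other hand,
$$\|h\|_2^2=\varepsilon\sum_{l=1}^M\Big(\sum_{i<l}a_i\Big)^2.$$
The $j$-th singular value of the $M\times M$ summation matrix is $\big(2\sin\frac{(2j-1)\pi}{4M+2}\big)^{-1}\ge cM/j$. By (5), $\lambda_j\ge c\varepsilon(M/j)^2$ for $j\le M$. It follows that
$$\frac{\Psi_p}{\sqrt r}\ge c\min\Big\{\sqrt M,\ \inf_{k\ge0}\Big(\sqrt k+\frac{M^{1/2-1/p'}}{k+1}\Big)\Big\}.$$
This tends to infinity because $p'>2$. ∎

## References

[1] Bartlett, P.L., Bousquet, O. and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.* 33, 1497–1537.

[2] Bartlett, P.L., Jordan, M.I. and McAuliffe, J.D. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* 101, 138–156.

[3] Birman, M.Sh. and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 331–355.

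[4] Blanchard, G., Bousquet, O. and Massart, P. (2008). Statistical performance of support vector machines. *Ann. Statist.* 36, 489–531.

[5] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 495–500.

[6] Fefferman, C. (1983). The uncertainty principle. *Bull. Amer. Math. Soc.* 9, 129–206.

[7] Gordon, Y., Litvak, A.E., Mendelson, S. and Pajor, A. (2007). Gaussian averages of interpolated bodies and applications to approximate reconstruction. *J. Approx. Theory* 149, 59–73.

[8] Kesseböhmer, M. and Niemann, A. Exact asymptotic order for generalised adaptive approximations. arXiv:2312.16644.

[9] Kesseböhmer, M. and Wiegmann, L. Approximation order of Kolmogorov, Gel'fand, and linear widths for Sobolev embeddings in euclidian measure spaces. arXiv:2303.01320.

[10] Kloft, M. and Blanchard, G. (2012). On the convergence rate of $\ell_p$-norm multiple kernel learning. *J. Mach. Learn. Res.* 13, 2465–2502.

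[11] Loustau, S. (2009). Penalized empirical risk minimization over Besov spaces. *Electron. J. Stat.* 3, 824–850.

[12] Mendelson, S. (2003). On the performance of kernel classes. *J. Mach. Learn. Res.* 4, 759–771.

[13] Montgomery-Smith, S.J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109, 517–522.

[14] Nickl, R. (2006). Empirical and Gaussian processes on Besov classes. *IMS Lecture Notes Monogr. Ser.* 51, 185–195.

[15] Oliveira, R.I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* 15, 203–212.

[16] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

[17] Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164, 60–72.

[18] Schölpple, M., Liu, F. and Steinwart, I. (2026). Self-regularized learning methods. arXiv:2603.17160.

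[19] Triebel, H. (2006). *Theory of Function Spaces III*. Birkhäuser.

[20] van de Geer, S.A. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* 36, 614–645.
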